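# Sequential SMO for Least Squares SVMs without Threshold: An Exact Error Law and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Keerthi and Shevade remarked that, for least squares SVMs without a threshold, their greedy SMO algorithm needs far fewer steps than sweeping through the examples in a fixed order (SOR). We quantify this gap for kernels with unit diagonal. Fix the regularization and relaxation parameters, and take the Gaussian kernel and $m$ i.i.d. examples with bounded noisy labels. As $m\to\infty$, the relative dual error after $t$ sweeps tends to an explicit limit that depends on neither the distribution nor the kernel width. The limit decays like $t^{-1/2}$, whereas the greedy error decays exponentially. For any unit diagonal kernel and i.i.d. inputs, the spectral gap of a sweep is asymptotic to an explicit constant times $m^{-2}$. We also give finite sample lower bounds, valid for every relaxation parameter and every ordering of the inputs, when the effective dimension is small compared with $m$.*

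## 1 Introduction

The subject of this paper is index selection in the SMO algorithm for least squares SVMs. Keerthi and Shevade (2002) developed this algorithm and found its cost to grow quadratically with the number of examples, $m$. In their section 8 they treat the formulation without a threshold, where a step changes one dual variable. Taking the indices in sequence then gives the SOR method. They propose a greedy choice instead, and state without analysis that it saves many steps.

Sun and Ye (2021) showed that the cyclic order can lose a factor of order $m^2$ against randomized coordinate descent. Their example, studied further by Lee and Wright (2019), is the matrix whose off-diagonal entries are all equal. In kernel terms, all the training inputs coincide. Sun and Ye also observed slow convergence numerically on some random matrices. Oswald (1994) constructed another slow family for SOR, and Oswald and Zhou (2017) showed that reordering improves the general upper bounds. These lower bounds concern specially built matrices. They leave open whether an ordinary training set is slow, and whether a good ordering or relaxation parameter would help.

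We show that, for kernels with unit diagonal, the worst case is the usual case. Let $C$ be the regularization parameter and $\omega\in(0,2)$ the relaxation parameter.

* For the Gaussian kernel and i.i.d. examples with bounded noisy labels, the error curve has a distribution-free limit as $m\to\infty$. With $\omega=1$, this curve reaches a small accuracy $\epsilon$ after about $C^2/(4\pi(1+C)\epsilon^2)$ sweeps. With any constant $\omega$ it needs $\Omega(C/\epsilon)$ sweeps. The greedy algorithm needs the work of $O((1+C)\log(1/\epsilon))$ sweeps.
* For every kernel matrix of effective dimension $d\le m/200$, and every ordering, the spectral gap of a sweep is $O(d^2/m^2)$ at fixed $C$ and $\omega$. It is $O(d/(Cm))$ for every $\omega$.
* For i.i.d. inputs taken in the order drawn and $\omega=1$, the gap is asymptotic to $2\pi^2(1+C)/(C\lambda m)^2$. Here $\lambda$ is the top eigenvalue of the kernel integral operator. The matrix of Sun and Ye is the case of a one-point distribution.

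The reason is that the skew-symmetric matrix made from the two triangles of the kernel matrix has, after scaling, an approximately Cauchy spectrum. Its heavy tail produces the slow modes. Related phenomena are known for Volterra operators with trace class Hermitian part (Gohberg and Krein, 1970) and for the infinite Kaczmarz algorithm (Haller and Szwarc, 2005). We are not aware of an earlier use of them to bound the speed of SOR.

Section 2 sets up the problem. Section 3 derives the Cauchy law. Section 4 applies it to noisy labels, and section 5 to the asymptotic rate. Section 6 concludes.

## 2 Problem Formulation

Let $k(x,\hat x)=\varphi(x)\cdot\varphi(\hat x)$, where $\varphi$ is a measurable map into a separable Hilbert space. Throughout we assume $k(x,x)=1$. Any other constant diagonal can be absorbed into $C$. Let $K$ be the kernel matrix of the training set $\{(x_j,y_j)\}_{j=1}^m$, and put $\delta=1/C$ and $A=K+\delta$. A scalar added to a matrix stands for that multiple of $I$. The dual problem without a threshold is

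$$\max_\alpha\ f(\alpha)=y^*\alpha-\tfrac12\alpha^*A\alpha ,$$

where $*$ denotes the adjoint. Its solution is $\alpha^\star=A^{-1}y$, with value $f^\star$. Let $F=A\alpha-y$. The duality gap of Keerthi and Shevade simplifies to $\frac C2\|F\|^2$, and it is at least $f^\star-f$. Their stopping test is

$$\tfrac C2\|F\|^2\le\epsilon f. \tag{2.1}$$

Both algorithms below start from $\alpha=0$ and use $m$ kernel evaluations per step. We call $m$ steps a *sweep*.

The **greedy algorithm** maximizes $f$ over the variable with the largest $|F_j|$. Its analysis is standard (see Nutini et al., 2015). A step gains $\|F\|_\infty^2/(2(1+\delta))$, which is at least the duality gap divided by $m(1+C)$. So, for $\epsilon\le1$, we have $f^\star-f\le\epsilon f^\star/2$ after $\lceil m(1+C)\ln(2/\epsilon)\rceil$ steps. Each later step taken while (2.1) fails gains more than $\epsilon f^\star/(2m(1+C))$. Thus, up to rounding, (2.1) is met within

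$$(1+C)\,(1+\ln(2/\epsilon))\ \text{ sweeps.} \tag{2.2}$$

The **sequential algorithm** sets $\alpha_j:=\alpha_j-\omega F_j/(1+\delta)$ for $j=1,\dots,m$, and repeats. Here $\omega\in(0,2)$ is constant, and $\omega=1$ is the exact SMO step. No step decreases $f$. Let $\alpha^t$ be the iterate after $t$ sweeps, and let

$$\mathrm{err}_t=(f^\star-f(\alpha^t))/f^\star .$$

If $\mathrm{err}_t>\epsilon$, then (2.1) has failed throughout the first $t$ sweeps.

Let $L$ be the strictly lower triangle of $K$. Define

$$S=L-L^*,\qquad \mu=(2/\omega-1)(1+\delta).$$

Since $K+S=I+2L$, a sweep multiplies $\alpha-\alpha^\star$ by

$$G=I-\Big(\frac{1+\delta}{\omega}+L\Big)^{-1}A=(\mu+S+A)^{-1}(\mu+S-A). \tag{2.3}$$

Define also

$$Q=\delta A^{-1},\qquad P=I-Q,\qquad d=\operatorname{tr}P,\qquad N=Q^{1/2}SQ^{1/2}.$$

The matrix $N$ is real and skew-symmetric, and

$$M:=Q^{-1/2}GQ^{1/2}=I-2\delta(\delta+\mu Q+N)^{-1}. \tag{2.4}$$

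This is a Cayley transform of $\mu Q+N$, whose Hermitian part is positive definite. Hence $\|M\|\le1$. Since $\alpha^\star=Qy/\delta$,

$$\mathrm{err}_t=\frac{y^*H_ty}{y^*Qy},\qquad H_t=Q^{1/2}(M^t)^*M^tQ^{1/2},\qquad 0\preceq H_t\preceq Q\preceq I. \tag{2.5}$$

The number $d=\operatorname{tr}K(K+\delta)^{-1}$ is the usual *effective dimension*. An eigenvalue $\kappa$ of $K$ contributes at most $\min(1,C\kappa)$ to it. Therefore, for any subspace $\mathcal V$ of the feature space,

$$d\le\dim\mathcal V+C\sum_j\operatorname{dist}(\varphi(x_j),\mathcal V)^2 .$$

For fixed $C$ this has two consequences.

**(a)** For i.i.d. inputs, $d/m\to0$ in probability. Indeed, a finite dimensional $\mathcal V$ can make the expected squared distance arbitrarily small.

**(b)** For a fixed Gaussian kernel and arbitrary inputs in a fixed ball of $\mathbb R^n$, $d=O(\log^n m)$. To see this, take for $\mathcal V$ the Taylor features of degree $O(\log m)$. Each squared distance is then a Poisson tail smaller than $1/m$.

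## 3 The Cauchy Law

We write $\|\cdot\|_1$ for the trace norm, which bounds the sum of the absolute diagonal entries. We will often use the fact that a matrix whose Hermitian part is at least $x>0$ has an inverse of norm at most $1/x$.

The matrix $z+K+S=z+1+2L$ is triangular. So every diagonal entry of its inverse is $1/(z+1)$, whatever the data. For $\operatorname{Re}z>0$ this is the mean of $1/(z+\mathrm is)$ when $s$ is standard Cauchy. The first lemma transfers this property to $N$.

**Lemma 1.** *If $x=\operatorname{Re}z\ge\delta$ and $|\operatorname{Im}z|\le x$, then*

$$\|(z+N)^{-1}-(z+K+S)^{-1}\|_1\le 6d/x .$$

**Proof.** Split $P=P_1+P_2$ spectrally, with $P_1$ carrying the eigenvalues above $1/2$. Then $\operatorname{rank}P_1\le2\operatorname{tr}P_1$. Put

$$Y_0=z+N,\qquad Y_1=Y_0-(z-\delta)P_2,\qquad Y_2=Y_1-(z-\delta)P_1,$$

and $R_l=Q^{1/2}Y_l^{-1}Q^{1/2}$. Since $KQ=\delta P$, we have $Y_2=Q^{1/2}(z+K+S)Q^{1/2}$. Thus $R_2=(z+K+S)^{-1}$.

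Each $Y_l$ has Hermitian part at least $xQ$, so $\|R_l\|\le1/x$. Also $\|Y_0^{-1}\|\le1/x$, and $\|Y_1^{-1}\|\le2/x$ because $P_2\preceq I/2$. Using $0\preceq I-Q^{1/2}\preceq P$ and $|z-\delta|\le2x$, we get

$$\|Y_0^{-1}-R_0\|_1\le\frac{2d}{x},\qquad \|R_0-R_1\|_1\le|z-\delta|\,\|Y_0^{-1}P_2Y_1^{-1}\|_1\le\frac{4\operatorname{tr}P_2}{x}.$$

Finally, $R_1-R_2$ has rank at most $2\operatorname{tr}P_1$ and norm at most $2/x$. Its trace norm is therefore at most $4\operatorname{tr}P_1/x$. Add the three bounds. ■

The matrix $M$ is generally not normal, so we compare it with the normal matrix

$$M_0=I-2\delta(\delta+\mu+N)^{-1}.$$

An eigenvalue $\mathrm is$ of $N$ gives an eigenvalue $\zeta$ of $M_0$ with

$$\zeta=\frac{\mu-\delta+\mathrm is}{\mu+\delta+\mathrm is},\qquad 1-|\zeta|^2=\frac\mu\delta\,|1-\zeta|^2. \tag{3.1}$$

Plain telescoping of $M^t-M_0^t$ would lose a factor of $t$. The second identity in (3.1) reduces the loss to a logarithm.

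**Lemma 2.** *For $t\ge1$, $\|M^t-M_0^t\|_1\le d\,(3+\ln t)$.*

**Proof.** Let $D_j=\frac{\mu}{2\delta}(I-M_0)M_0^j$. The resolvent identity gives $M-M_0=(M-I)PD_0$. Telescoping and then summing by parts,

$$\begin{aligned}M^t-M_0^t&=\sum_{j=0}^{t-1}(M^{t-j}-M^{t-j-1})PD_j\\&=M^tPD_0-PD_{t-1}+\sum_{j=1}^{t-1}M^{t-j}P(D_j-D_{j-1}).\end{aligned}$$

By normality and (3.1), $\|D_j\|\le\mu/(\mu+\delta)\le1$ and

$$\|D_j-D_{j-1}\|\le\max_{0\le r\le1}\tfrac12(1-r^2)r^{j-1}\le1/j .$$

Now use $\|M\|\le1$ and $\|P\|_1=d$. ■

The two lemmas lead us to average $|\zeta|^{2t}$ over a Cauchy variable. Define

$$\Phi_t=\int_{-\infty}^{\infty}\left(\frac{(\mu-\delta)^2+s^2}{(\mu+\delta)^2+s^2}\right)^{t}\frac{ds}{\pi(1+s^2)}. \tag{3.2}$$

This depends only on $C$, $\omega$ and $t$.

**Theorem 1.** *For every positive semidefinite $K$ with unit diagonal, every $C>0$, every $\omega\in(0,2)$ and every $t\ge1$,*

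$$\sum_{j=1}^m\big|(H_t)_{jj}-\Phi_t\big|\le20\,d\,(1+\ln t).$$

**Proof.** Removing the two factors $Q^{1/2}$ from $H_t$ costs at most $2d$ in trace norm. By Lemma 2, replacing $M^t$ by $M_0^t$ then costs at most $2d(3+\ln t)$.

Put $h=\mu^2+\delta^2$ and $\beta=2\mu\delta\le h$. We are left with

$$(M_0^t)^*M_0^t=g(-N^2),\qquad g(u)=\Big(\frac{u+h-\beta}{u+h+\beta}\Big)^t .$$

The function $g-1$ is analytic on $\operatorname{Re}u\ge-h$ and is $O(1/|u|)$ at infinity. For $u\ge0$, Cauchy's formula gives

$$g(u)=1+\frac1{2\pi}\int_{-\infty}^\infty\frac{g(-h+\mathrm ir)-1}{u+h-\mathrm ir}\,dr. \tag{3.3}$$

The numerator has modulus at most $\min(2,2\beta t/|r|)$.

Let $z$ be the principal square root of $h-\mathrm ir$. It satisfies the hypothesis of Lemma 1, and $\operatorname{Re}z\ge|z|/\sqrt2$. We have

$$(z^2-N^2)^{-1}=\frac{(z+N)^{-1}+(z-N)^{-1}}{2z},\qquad \int\frac{ds}{\pi(1+s^2)(z^2+s^2)}=\frac1{z(z+1)} .$$

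The two resolvents are transposes of each other, so they have the same diagonal. Lemma 1 therefore gives

$$\sum_j\Big|\big((z^2-N^2)^{-1}\big)_{jj}-\frac1{z(z+1)}\Big|\le\frac{6\sqrt2\,d}{|h-\mathrm ir|}.$$

Apply (3.3) both to $-N^2$ and to the integrand of (3.2), and subtract:

$$\sum_j|g(-N^2)_{jj}-\Phi_t|\le\frac{6\sqrt2\,d}{2\pi}\int_{-\infty}^\infty\frac{\min(2,2\beta t/|r|)}{\max(\beta,|r|)}\,dr=\frac{12\sqrt2}{\pi}\,d\,(2+\ln t).$$

The three errors add up to less than $d(19+8\ln t)$. ■

Reordering the examples does not change $d$, so the same bound holds for every ordering.

## 4 Number of Sweeps with Noisy Labels

We first estimate $\Phi_t$. From (3.1), $|\zeta|^{-2}\le1+4\mu\delta/s^2\le e^{4\mu\delta/s^2}$. Moreover,

$$|\zeta|^2=\frac{1-c}{1+c},\qquad c=\frac{2\mu\delta}{\mu^2+\delta^2+s^2}\le\frac{\delta}{\sqrt{\delta^2+s^2}}=\tanh\operatorname{arsinh}\frac{\delta}{|s|}.$$

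So $|\zeta|^2\ge e^{-2\delta/|s|}$ for every $\mu$. Substitute $u=1/|s|$ in (3.2), and use $1+u^2\le\min(e^{u^2},e^u)$. The result is

$$\Phi_t\ \ge\ \max\left\{\frac1{\sqrt{\pi(1+4\mu\delta t)}},\ \frac2{\pi(1+2\delta t)}\right\}. \tag{4.1}$$

The first bound is asymptotically exact. For fixed $\mu$ and $\delta$, the range $|s|\le1$ contributes exponentially little to (3.2). On the rest, the substitution $|s|=\sqrt t/u$ and dominated convergence give

$$\Phi_t\sim(4\pi\mu\delta t)^{-1/2}\qquad(t\to\infty). \tag{4.2}$$

The second bound is nearly attained. Treating $|s|\le\mu+\delta$ and $|s|>\mu+\delta$ separately gives

$$\Phi_t\le e^{-2\mu\delta t/(\mu+\delta)^2}+(2\pi\mu\delta t)^{-1/2}.$$

For fixed $\delta$ and $\mu=\delta t/\ln t$, this is $O(\sqrt{\ln t}/t)$.

Now let the labels be independent, with $|y_j|\le1$, means $\eta_j$ and variances $v_j$. For a real symmetric matrix $W$,

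$$\mathbb E\,y^*Wy=\eta^*W\eta+\sum_jv_jW_{jj},\qquad \operatorname{Var}(y^*Wy)\le8\,\mathbb E\|Wy\|^2. \tag{4.3}$$

To check the inequality, put $\xi=y-\eta$ and note that $v_j\le1$ and $\mathbb E\xi_j^4\le4v_j$. Then $\operatorname{Var}(2\eta^*W\xi)\le4\|W\eta\|^2$ and $\operatorname{Var}(\xi^*W\xi)\le4\sum_jv_j(W^2)_{jj}$. The variance of their sum is at most twice the sum of these bounds.

**Theorem 2.** *Fix any inputs, their order, $C$ and $\omega$. Let the labels be independent, with $|y_j|\le1$ and average variance $v>0$. Suppose that $0<\epsilon\le v/16$ and that the integer $t\ge1$ satisfies*

$$t\le\max\left\{\frac{Cv^2}{256\,\mu\,\epsilon^2},\ \frac{Cv}{21\,\epsilon}\right\},\qquad 10\,d\,(1+\ln t)\le\epsilon m .$$

*Then $\mathrm{err}_t>\epsilon$ with probability at least $1-16/(\epsilon m)$. On this event, (2.1) fails throughout the first $t$ sweeps.*

**Proof.** The first condition and (4.1) give $v\Phi_t\ge4\epsilon$. By (4.3), Theorem 1 and the second condition,

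$$\mathbb E\,y^*H_ty\ge mv\Phi_t-20d(1+\ln t)\ge2\epsilon m .$$

Since $H_t^2\preceq H_t$, the variance of $y^*H_ty$ is at most 8 times its mean. Chebyshev's inequality gives $y^*H_ty>\epsilon m$ with the stated probability. Finally, use $y^*Qy\le m$ in (2.5). ■

As an example, take the Gaussian kernel and *any* inputs in a fixed ball of $\mathbb R^n$. Fix $C$ and $v$, and let $\epsilon=(\log m)^{n+2}/m$. By (b), Theorem 2 applies for large $m$. With probability tending to one, the sequential algorithm needs at least $m^{4-o(1)}$ kernel evaluations when $\omega=1$, and at least $m^{3-o(1)}$ for any $\omega$. By (2.2), the greedy algorithm needs $O(m^2\log m)$.

For i.i.d. examples we can identify the whole error curve. We can also find the effect of extrapolation. Let $\mathrm{err}^{\rm opt}_t$ be the smallest relative error of an affine combination of $\alpha^0,\dots,\alpha^t$. Chebyshev acceleration of SOR and GMRES preconditioned by SOR both produce such combinations.

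**Theorem 3.** *Let the examples be i.i.d., with $|y|\le1$ and $\mathbb E\operatorname{Var}(y\mid x)>0$. Assume that $\mathbb E[y\mid x]$ lies in the $L^2$ closure of the functions $w\cdot\varphi(x)$. Order the examples by any rule that uses only the inputs. Then, for fixed $C$, $\omega$ and $t$,*

$$\mathrm{err}_t\to\Phi_t,\qquad \mathrm{err}^{\rm opt}_t\to\frac1{1+(\mu+\delta)t}$$

*in probability as $m\to\infty$.*

For the Gaussian kernel on $\mathbb R^n$, the closure assumption holds for every distribution (Steinwart and Christmann, 2008, Theorem 4.63).

**Proof.** Let $\bar v=\mathbb E\operatorname{Var}(y\mid x)$. We apply (4.3) conditionally on the inputs. In probability, $d=o(m)$ by (a), and $\sum_jv_j/m\to\bar v$. By the closure assumption and the law of large numbers,

$$\eta^*Q\eta=\min_w\Big\{\sum_j(\eta_j-w\cdot\varphi(x_j))^2+\delta\|w\|^2\Big\}=o(m).$$

Consider $W=Q^{1/2}BQ^{1/2}$, where $B$ depends only on the inputs and $\|B\|=O(1)$. Suppose $\sum_j|W_{jj}-c|=O(d)$ for some constant $c$. Applying (4.3) to the symmetric part of $W$ gives

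$$y^*Wy/m\to c\,\bar v. \tag{4.4}$$

We may take $W=Q$ with $c=1$. By Theorem 1 we may also take $W=H_t$ with $c=\Phi_t$. This proves the first limit.

For the second, put

$$a=\mu+\delta,\qquad q=\frac{1-a}{1+a},\qquad V=\frac{aM-\mu}{\delta}.$$

The affine combinations of $I,M,\dots,M^t$ are exactly those of $I,V,\dots,V^t$. By Lemma 2, $V$ is within $O(d)$ in trace norm of the orthogonal matrix $V_0=I-2a(a+N)^{-1}$. By Lemma 1, $V_0$ is within $O(d)$ of $I-2a(a+K+S)^{-1}$, a triangular contraction with constant diagonal $q$.

Since $(V_0^j)^*V_0^l=V_0^{l-j}$, it follows that (4.4) applies with $B=(V^j)^*V^l$ and $c=q^{|j-l|}$. So the Gram matrix of the vectors $V^jQ^{1/2}y$, $0\le j\le t$, divided by $y^*Qy$, tends to the positive definite matrix $\Gamma=(q^{|j-l|})$. The minimum of this quadratic form over coefficients summing to one is $1/(\mathbf 1^*\Gamma^{-1}\mathbf 1)$. The tridiagonal inverse of $\Gamma$ gives

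$$\mathbf 1^*\Gamma^{-1}\mathbf 1=1+t\,\frac{1-q}{1+q}=1+at .\qquad ■$$

For $C=\omega=1$ and $\epsilon=10^{-3}$, (4.1) shows that the limit curve needs more than 39,000 sweeps. By (2.2), the greedy algorithm needs the work of fewer than 18.

## 5 Asymptotic Rate

Let $\rho$ be the spectral radius of $G$. It is the eventual convergence factor per sweep for the worst label vector. We use two descriptions of the eigenvalues $\zeta$ of $G$.

The first is the classical Rayleigh quotient formula. Let $u$ be a unit eigenvector, and put $a=u^*Au\in[\delta,m+\delta]$ and $\mathrm i\sigma=u^*Su$. By (2.3), $\zeta=(\mu+\mathrm i\sigma-a)/(\mu+\mathrm i\sigma+a)$, so

$$\frac{4\mu}{1-|\zeta|^2}=\frac{(\mu+a)^2}{a}+\frac{\sigma^2}{a}. \tag{5.1}$$

As $\|S\|\le m$, the gap $1-\rho$ is never of smaller order than $m^{-2}$ at fixed $C$ and $\omega$.

The second comes from (2.4). We have $\zeta=(\tau-\delta)/(\tau+\delta)$, where $\tau$ is an eigenvalue of $\mu Q+N$. Here $0<\operatorname{Re}\tau\le\mu$, and $1-|\zeta|^2=4\delta\operatorname{Re}\tau/|\tau+\delta|^2$. Hence

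$$|\tau+\delta|\ge R\ \text{ for some }\tau\quad\Longrightarrow\quad 1-\rho^2\le4\delta\min\{\mu/R^2,\ 1/R\}. \tag{5.2}$$

To find a large $\tau$ we use an argument of Kahan (1975).

**Lemma 3.** *The eigenvalues $\tau_j$ of $\mu Q+N$ and $\mathrm is_j$ of $N$ can be numbered so that $\sum_j(\operatorname{Im}\tau_j-s_j)^2\le\mu^2d$.*

**Proof.** Choose a unitary basis in which $N-\mu P$ is triangular. In this basis the diagonal of $N$ consists of the numbers $\mathrm i\operatorname{Im}\tau_j$. By triangularity, the off-diagonal parts of $N$ and $\mu P$ have equal Frobenius norms. That norm is at most $\mu\|P\|_F\le\mu\sqrt d$. Apply the Hoffman–Wielandt inequality to $N$ and its diagonal. ■

**Theorem 4.** *Let $K$ be positive semidefinite with unit diagonal, and suppose $R=m/(200d)\ge1$. Then, for every ordering and every $\omega\in(0,2)$,*

$$1-\rho^2\le\frac4C\min\Big\{\frac{\mu}{R^2},\ \frac1R\Big\}.$$

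**Proof.** We verify the premise of (5.2). It is immediate if $\delta\ge R$. It also holds if $\mu\ge2R$, because the average of the $\operatorname{Re}\tau_j$ is $\mu(1-d/m)\ge R$. So assume $\delta<R$ and $\mu<2R$, and suppose that $|\operatorname{Im}\tau_j|<R$ for all $j$.

For real $z\ge R$, let $\psi_z(s)=|s|/\sqrt{z^2+s^2}$. This function is Lipschitz with constant $1/z$. Since $\sum_j\psi_z(s_j)^2=m-z\operatorname{tr}(z+N)^{-1}$, Lemma 1 gives

$$\Big|\sum_j\psi_z(s_j)^2-\frac m{z+1}\Big|\le6d .$$

Let $\Psi(z)$ be the Euclidean norm of the vector $(\psi_z(\operatorname{Im}\tau_j))_j$. By Lemma 3,

$$\Psi(R)\le(\sqrt{206}+2)\sqrt d<17\sqrt d,\qquad \Psi(16R)\ge\Big(\sqrt{\tfrac{200}{17}-6}-\tfrac18\Big)\sqrt d>2\sqrt d .$$

But $\psi_{16R}(s)\le\frac{\sqrt2}{16}\psi_R(s)$ whenever $|s|\le R$. This forces $\Psi(16R)<1.6\sqrt d$, a contradiction. ■

For i.i.d. inputs the dependence on $d$ disappears, and the constant can be found.

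**Theorem 5.** *Let the inputs be i.i.d. and taken in the order drawn. Let $\lambda$ be the largest eigenvalue of $\mathbb E[\varphi(x)\otimes\varphi(x)]$. For fixed $C$ and $\omega$,*

$$m^2(1-\rho)\ \to\ \frac{2\pi^2\mu\delta}{\lambda^2}=\frac{2\pi^2(2-\omega)(1+C)}{\omega\,C^2\lambda^2}\qquad\text{in probability.}$$

**Proof.** All $o(\cdot)$ terms below are in probability. Let $Z$ have rows $\varphi(x_j)$, so that $K=ZZ^*$. Let $U=\operatorname{diag}(e^{2\pi\mathrm ij/m})$.

The operator $Z^*U^nZ/m$ is an average of $m$ independent terms of Hilbert–Schmidt norm one. Its mean is $\mathbb E[\varphi\otimes\varphi]$ for $n=0$, and is zero for $0<|n|<m$. Hence, for each fixed $n\ne0$,

$$\Lambda:=\|K\|=\lambda m+o(m),\qquad\|Z^*U^nZ\|=o(m). \tag{5.3}$$

Put $X=\operatorname{diag}(j/m)$ and $J=S-2(XK-KX)$. For every unit vector $u$,

$$|u^*(S-J)u|\le4\|Ku\|\le4\sqrt{m\,u^*Ku}. \tag{5.4}$$

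We have $J_{jl}=\theta((j-l)/m)K_{jl}$, where $\theta(r)=\operatorname{sign}(r)-2r$. On $(-1,1)$ this is the sawtooth function of period one, with Fourier series $\sum_{n\ne0}e^{2\pi\mathrm inr}/(\pi\mathrm in)$. Its partial sum $\theta_p$ corresponds to the matrix

$$J_p=\sum_{0<|n|\le p}\frac{(U^nZ)(U^nZ)^*}{\pi\mathrm in}.$$

Since $|K_{jl}|\le1$, the quantity $\|J-J_p\|_F^2/m^2$ is at most a Riemann sum for $\int_0^1|\theta-\theta_p|^2$. This integral tends to zero as $p\to\infty$.

By (5.3), the block row $[U^nZ]_{0<|n|\le p}$ has squared norm $\lambda m+o(m)$. So $\|J_p\|\le\lambda m/\pi+o(m)$. Letting $p\to\infty$ after $m\to\infty$, we get

$$\|J\|\le\lambda m/\pi+o(m). \tag{5.5}$$

*No mode is slower than claimed.* For any unit eigenvector of $G$, (5.4) and (5.5) give $|\sigma|\le\lambda m/\pi+o(m)+4\sqrt{ma}$. Since $\delta\le a\le m+\delta$, (5.1) yields

$$\frac{4\mu}{1-\rho^2}\le O(m)+\Big(\frac{\lambda m/\pi+o(m)}{\sqrt\delta}+4\sqrt m\Big)^2=\frac{\lambda^2m^2}{\pi^2\delta}+o(m^2).$$

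*Some mode is this slow.* Let $u_1$ be a real unit top eigenvector of $K$, and put $u=Uu_1$. We can write $u_1=Zw/\sqrt\Lambda$ with $\|w\|=1$. By (5.3), $\|(U^nZ)^*u\|^2=o(m)$ for each fixed $n\ne1$, while for $n=1$ it equals $\Lambda$. In particular $u^*Ku=o(m)$. The expansion of $J$ and (5.4) now give

$$|u^*Su|=\lambda m/\pi+o(m).$$

Next we show that $u^*Pu\to0$. Permute the sample, together with the entries of $u_1$, uniformly at random. This does not change the law of the sample. For two distinct examples at random positions $j$ and $l$, the phase $e^{2\pi\mathrm i(l-j)/m}$ has mean $-1/(m-1)$. Since $P\succeq0$ and $\Lambda(u_1)_j^2\le K_{jj}=1$, the mean of $u^*Pu$ over the permutation is at most

$$\frac m{m-1}\sum_jP_{jj}(u_1)_j^2\le\frac{2d}\Lambda .$$

This tends to zero by (a).

It follows that $\|u-Q^{1/2}u\|^2\le u^*Pu\to0$. As $\|S\|\le m$, we get $\|N\|\ge|u^*Nu|\ge\lambda m/\pi-o(m)$. By Lemma 3, some $\tau$ has $|\operatorname{Im}\tau|\ge\|N\|-\mu\sqrt m$. So (5.2) gives

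$$1-\rho^2\le(1+o(1))\,\frac{4\pi^2\mu\delta}{\lambda^2m^2}.$$

The two bounds match, and $1+\rho\to2$. ■

Theorem 5 also shows that the order $d^2/m^2$ in Theorem 4 cannot be improved. Let $K$ consist of $r$ equal all-ones diagonal blocks, with $m/r\to\infty$. Then $d\sim r$. Each block is the kernel matrix of a one-point distribution, so $1-\rho\sim2\pi^2\mu\delta\,d^2/m^2$.

## 6 Conclusion

We have shown that the advantage Keerthi and Shevade claimed for greedy selection is present on ordinary data. For every input distribution and unit diagonal kernel, the sequential algorithm on an i.i.d. sample has a spectral gap of order $m^{-2}$, the smallest order possible. The guaranteed greedy rate per sweep does not depend on $m$. For the Gaussian kernel with noisy labels the slowdown is already present at fixed accuracy, and its limiting form is (3.2).

The results assume a constant kernel diagonal, a constant relaxation parameter, and the same order in every sweep. In section 4 the order and $\omega$ must not depend on the labels. Reshuffled sweeps and the two-variable steps needed for an unpenalized threshold are not covered.
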